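\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\du}{\dot{\widetilde{u}}}

\title[The spectral criterion for inverting a noise filter]{A short proof of the spectral criterion for the realizable inverse of a noise filter}
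\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of Lassalle's criterion for the existence of a realizable inverse to a filter of the Wiener noise, which is stated in terms of a Tsirelson spectral measure. The hypotheses are the original ones: the filter is an adapted shift of finite energy, its Girsanov exponential has mean one, and the law of the observation has a square integrable density with respect to the Wiener measure. The difference between the two sides of the criterion is the second moment of a martingale. When it vanishes, the likelihood ratio is observable at each time, and so is the drift, which is the quadratic covariation of the log-likelihood ratio with the observation. Neither the martingale representation theorem nor the innovation process is used.
\end{abstract}

\maketitle

\noindent{\bf Keywords:} Noise filtering, Tsirelson spectral measure, adapted shift, likelihood ratio.\\
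{\bf Mathematics Subject Classification:} 60H30; 60H40; 60G35.

\section{Introduction}

This paper is concerned with deciding whether a nonlinear filter of the \textsc{Wiener} noise can be undone in real time. The filter adds to a Brownian motion $\bB$ an absolutely continuous drift $\widetilde{\bu}$ of finite energy, which depends on the past of $\bB$, and it returns the \textit{observation} $\bY=\bB+\widetilde{\bu}$. A \textit{realizable inverse} on $[0,t]$ recovers $B_s$ from the past of $\bY$ at every time $s\leq t$. By an example of \textsc{Tsirelson} \cite{Tsi75}, there may be none, even when $\du$ is bounded. Set
$$R_t:=\exp\left(\int_0^t\du_r\,dY_r-\frac12\int_0^t\du_r^2\,dr\right).$$
Assume that $E_\PP[1/R_t]=1$, and that the law of $\bY$ has a square integrable density $f_\bY$ with respect to the \textsc{Wiener} measure. \textsc{Lassalle} proved (Theorem~4.1 of \cite{Las23}) that the \textsc{Tsirelson} spectral measure $\rho_{f_\bY}$ then satisfies
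$$\rho_{f_\bY}(\{K: K\subset[0,t]\})\leq E_\PP[R_t],$$
with equality if and only if a realizable inverse exists on $[0,t]$. In that case the inverse also provides an unbiased estimator of a deterministic signal added to the input. We give a simpler proof of this whole statement, under the same hypotheses. Writing $f_t$ for the density of the law of $\bY$ up to time $t$, there are two things to show:
\begin{enumerate}[{\bf (1)}]
\item The inequality holds, and it is an equality exactly when $R_t=f_t(\bY)$. This is the \textit{causal} \textsc{Monge-Amp\`ere} equation of \cite{FUZ}.
\item This equation, which involves the single time $t$, is equivalent to the existence of a realizable inverse on $[0,t]$.
\end{enumerate}

The difficulty lies in (2). In \cite{Las23}, the conditional expectation of $1/R_t$ given the observation is first computed, by means of an innovation process, a localization and two changes of measure. The density $f_t$ is then written as a stochastic exponential, its integrand is identified with a projection of the drift, and two energies are compared. The closest earlier work is the entropic criterion of \textsc{\"Ust\"unel} \cite{Ust08,Ust09}, and the shortest earlier arguments for (2) that we know are those of Theorem~4 of \cite{Ust09} and Theorem~2 of \cite{Ust15} (see also \cite{Har}). They represent the density as a stochastic exponential by \textsc{It\^o}'s representation theorem, compose the resulting stochastic integral with the filter, and complete a square to show that its integrand cancels the drift.

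The proof below does not represent the density at all. Under the \textsc{Girsanov} probability, $R_s$ and $f_s(\bY)$ are martingales of one and the same filtration. If they agree at time $t$, they therefore agree at all earlier times, and the noise is read off the identity
$$B_s=Y_s-[\log R,Y]_s,$$
whose right-hand side is now a limit of sums of observed quantities. Thus (2) needs one conditioning and one quadratic covariation, while (1) is obtained by expanding a square.

Each ingredient is classical. Working under the probability which makes the observation Brownian is the reference probability method of filtering \cite{Zak}. Step (1) is the equality case of the data processing inequality, which goes back to \cite{KL} for the entropy; it is treated by \textsc{Jensen}'s inequality in \cite{Las23,Ust15}. The passage from time $t$ to earlier times is an instance of the immersion of filtrations \cite{BY}, whose behavior under a change of measure is recalled in Section~9.3 of \cite{Nik}. The last identity is the bracket form of \textsc{Girsanov}'s theorem (Chapter~VIII of \cite{RY}). Our contribution is only to combine them into a proof of the criterion.

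Section~\ref{S2} fixes the notation and states the textbook facts that we use. Section~\ref{S3} computes the value of the spectral measure. The criterion is proved in Section~\ref{S4}, and Section~\ref{S5} draws two further consequences from the argument.

\section{Preliminaries and notation}\label{S2}

\subsection{Notation for stochastic processes}

We write $\mathcal{C}:=C([0,1],\mathbb{R})$, with its \textsc{Borel} sigma-field, its evaluation process $(W_s)$, the filtration $\F^0_s:=\sigma(W_r:r\leq s)$ and the \textsc{Wiener} measure $\mu_W$. The usual augmentation of $(\F^0_s)$ under a probability $\nu$ is denoted by $(\F^\nu_s)$. The completed Brownian filtration is right-continuous (Proposition~2.7.7 of \cite{KS}), so that for $\nu\ll\mu_W$ the sigma-field $\F_s^\nu$ is generated by $\F^0_s$ and the $\nu$-null sets. The \textsc{Cameron-Martin} space $H^1$ consists of the paths $\int_0^\cdot\dot h_r\,dr$ with $\dot h\in L^2([0,1])$, and $L^2_a(\mu_W,H^1)$ is the space of $(\F^{\mu_W}_s)$-adapted elements of $L^2(\mu_W,H^1)$. Their time derivatives are taken progressively measurable.

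Throughout, $\bB=(B_s)_{s\in[0,1]}$ is a standard Brownian motion on a complete probability space $(\Omega,\mathcal{A},\PP)$. For a continuous process $\mathbf{X}$, we denote by $p_{\mathbf{X}}$ its law, and by $\G^X_s$ the sigma-field generated by $(X_r)_{r\leq s}$ and the $\PP$-null sets. We use three standard facts.

\begin{enumerate}[(A)]
\item \textit{Factorization} (Chapter~1 of \cite{Kal}). A $\G^X_s$-measurable random variable with values in $\mathbb{R}$ or $\mathcal{C}$ is a.s.\ equal to $\varphi(\mathbf{X})$, for some $\F_s^0$-measurable map $\varphi$.
\item \textit{Covariation} (Section~IV.1 of \cite{RY}). The bracket of two continuous semimartingales $X,Z$ is that of their local martingale parts, and
$$[X,Z]_s=\lim_{n\to\infty}\sum_{k=0}^{n-1}\big(X_{(k+1)s/n}-X_{ks/n}\big)\big(Z_{(k+1)s/n}-Z_{ks/n}\big)$$
in probability.
\item \textit{The \textsc{Cameron-Martin} theorem} (Section~VIII.2 of \cite{RY}). For $\bh\in H^1$, the law of $\bB+\bh$ is equivalent to $\mu_W$.
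\end{enumerate}

\subsection{The Tsirelson spectral measures}

Let $Comp([0,1])$ be the set of compact subsets of $[0,1]$, the empty set included, with the \textsc{Hausdorff} topology. For a finite union $E$ of closed intervals, let $\F_E$ be generated by the increments of $W$ within these intervals and by the $\mu_W$-null sets.

\begin{definition}[\cite{Tsi04}; Definition~2.1 of \cite{Las23}]
The spectral measure $\rho_f$ of $f\in L^2(\mu_W)$ is the finite \textsc{Borel} measure on $Comp([0,1])$ which gives the set $J(E):=\{K:K\subset E\}$ the mass $E_{\mu_W}\big[(E_{\mu_W}[f|\F_E])^2\big]$, for every such $E$.
\end{definition}

We only need the case $E=[0,t]$, in which $\F_E=\F_t^{\mu_W}$.

\subsection{The noise filter}

Fix $\bu\in L^2_a(\mu_W,H^1)$. The filter is the map $\bF^u(x):=x+\bu(x)$ on $\mathcal{C}$, and we set
$$\widetilde{\bu}:=\bu(\bB),\qquad \bY:=\bF^u(\bB)=\bB+\widetilde{\bu},\qquad \bY^h:=\bF^u(\bB+\bh)\quad(\bh\in H^1),$$
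the last process being well defined by (C). The law $p_\bY$ is absolutely continuous with respect to $\mu_W$ (see \cite{KZ}). We denote its density by $f_\bY$, and by $f_s$ a non-negative $\F^0_s$-measurable version of $E_{\mu_W}[f_\bY|\F^{\mu_W}_s]$.

\begin{definition}\label{inverse}
A \textit{realizable inverse} on $[0,t]$ is a map $\bH:\mathcal{C}\to\mathcal{C}$, measurable from the $p_\bY$-completed \textsc{Borel} sigma-field to the \textsc{Borel} sigma-field, such that $H_s:=W_s\circ\bH$ is $\F_s^{p_\bY}$-measurable for each $s\leq t$, and
\begin{equation}\label{inv}
B_s=H_s(\bY),\quad\forall s\in[0,t],\ \PP\text{-a.s.}
\end{equation}
\end{definition}

For $s\in[0,1]$, define the $(\G^B_s)$-adapted process
\begin{equation}\label{R}
R_s:=\exp\left(\int_0^s\du_r\,dY_r-\frac12\int_0^s\du_r^2\,dr\right)=\exp\left(\int_0^s\du_r\,dB_r+\frac12\int_0^s\du_r^2\,dr\right).
\end{equation}
From now on, $t\in[0,1]$ is a fixed time such that
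\begin{equation}\label{Gir}
E_{\mu_W}\left[\exp\left(-\int_0^t\dot u_r\,dW_r-\frac12\int_0^t\dot u_r^2\,dr\right)\right]=1,
\end{equation}
that is, $E_\PP[1/R_t]=1$. Then $(1/R_s)_{s\leq t}$ is a $\PP$-martingale, and
$$d\QQ:=R_t^{-1}\,d\PP$$
is a probability equivalent to $\PP$. By \textsc{Girsanov}'s theorem (Theorem~3.5.1 of \cite{KS}), $(Y_s)_{s\leq t}$ is a $(\G^B_s)$-Brownian motion under $\QQ$.

\section{The spectral measure of the density of the observation}\label{S3}

\begin{proposition}\label{Prop}
Under \eqref{Gir}, for every $s\leq t$ we have, almost surely,
\begin{align}
E_\QQ\big[R_t\,\big|\,\G^B_s\big]&=R_s,\label{a}\\
E_\QQ\big[f_t(\bY)\,\big|\,\G^B_s\big]&=f_s(\bY),\label{b}\\
E_\QQ\big[R_t\,\big|\,\G^Y_t\big]&=f_t(\bY).\label{c}
\end{align}
\end{proposition}

\begin{proof}
Since $1/R$ is a $\PP$-martingale on $[0,t]$, for $A\in\G^B_s$ we have $E_\QQ[1_AR_s]=\PP(A)=E_\QQ[1_AR_t]$, which is \eqref{a}.

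Under $\QQ$, the path of $\bY$ up to time $s$ is $\G^B_s$-measurable, while its increments on $[s,t]$ are Brownian and independent of $\G^B_s$. Conditioning $f_t(\bY)$ on $\G^B_s$ thus amounts to integrating out these increments. On the \textsc{Wiener} space the same operation turns $f_t$ into $f_s$, which gives \eqref{b}.

Finally, \eqref{c} holds because, for $A\in\F^0_t$,
\[
E_\QQ[1_A(\bY)R_t]=p_\bY(A)=E_{\mu_W}[1_Af_t]=E_\QQ[1_A(\bY)f_t(\bY)].\qedhere
\]
\end{proof}

\begin{lemma}\label{Lem}
Assume \eqref{Gir} and $f_\bY\in L^2(\mu_W)$. Then, in $[0,+\infty]$,
\begin{equation}\label{gap}
E_\PP[R_t]-\rho_{f_\bY}(J([0,t]))=E_\QQ\big[(R_t-f_t(\bY))^2\big].
\end{equation}
\end{lemma}

\begin{proof}
We have $E_\QQ[R_t^2]=E_\PP[R_t]$ and, by \eqref{c},
$$E_\QQ[R_tf_t(\bY)]=E_\QQ[f_t(\bY)^2]=E_{\mu_W}[f_t^2]=\rho_{f_\bY}(J([0,t]))<+\infty.$$
It remains to expand the square.
\end{proof}

\begin{remark}
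Up to \textsc{Bayes}' formula, \eqref{c} is the known identity $f_t(\bY)\,E_\PP[1/R_t|\G^Y_t]=1$; see \cite{FUZ} and Lemma~1 of \cite{Ust09}.
\end{remark}

\section{Realizable inverse of a real-time noise filter}\label{S4}

\begin{theorem}[Theorem~4.1 of \cite{Las23}]\label{Thm}
Let $t\in[0,1]$ and $\bu\in L^2_a(\mu_W,H^1)$ satisfy \eqref{Gir}, and assume that $f_\bY\in L^2(\mu_W)$. Then
\begin{equation}\label{main}
\rho_{f_\bY}(J([0,t]))\leq E_\PP\left[\exp\left(\int_0^t\du_s\,dY_s-\frac12\int_0^t\du_s^2\,ds\right)\right],
\end{equation}
and equality holds if and only if there is a realizable inverse $\bH$ on $[0,t]$. In that case, for every $\bh\in H^1$, the estimator $\widehat h_s:=H_s(\bY^h)$ satisfies $E_\PP[\widehat h_s]=h_s$ for all $s\in[0,t]$.
\end{theorem}

\begin{proof}
By Lemma~\ref{Lem}, \eqref{main} holds, and it is an equality if and only if
\begin{equation}\label{MA}
R_t=f_t(\bY)\quad\text{a.s.}
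\end{equation}

If a realizable inverse exists, then $\G^B_t\subset\G^Y_t$. Hence $R_t$ is $\G^Y_t$-measurable, and \eqref{c} reduces to \eqref{MA}.

Conversely, assume \eqref{MA}, and let $s\leq t$. Conditioning both sides on $\G^B_s$ under $\QQ$, we obtain from \eqref{a} and \eqref{b} that
\begin{equation}\label{all}
R_s=f_s(\bY)\quad\text{a.s.}
\end{equation}
So $\log R$ is adapted to $(\G^Y_s)$ on $[0,t]$. By \eqref{R}, the martingale parts of the $(\PP,(\G^B_s))$-semimartingales $\log R$ and $Y$ are $\int_0^\cdot\du_r\,dB_r$ and $B$. Their bracket is $\widetilde u$, so that
\begin{equation}\label{bracket}
B_s=Y_s-[\log R,Y]_s.
\end{equation}
By (B), the right-hand side is a limit in probability of $\G^Y_s$-measurable random variables. Hence $B_s$ is $\G^Y_s$-measurable for every $s\leq t$.

By (A), there is then a \textsc{Borel} map $\bH:\mathcal{C}\to\mathcal{C}$ with $B_{\cdot\wedge t}=\bH(\bY)$ a.s., which is \eqref{inv}. For $s\leq t$, (A) also gives an $\F^0_s$-measurable $\varphi_s$ with $B_s=\varphi_s(\bY)$ a.s. Thus $H_s=\varphi_s$, $p_\bY$-a.s., and $H_s$ is $\F_s^{p_\bY}$-measurable. So $\bH$ is a realizable inverse.

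Finally, let $\bH$ be any realizable inverse on $[0,t]$. By \eqref{inv}, for $\mu_W$-almost every $x$ we have $H_s(\bF^u(x))=x(s)$ for all $s\leq t$. By (C), this holds almost surely at $x=\bB+\bh$. Therefore $\widehat h_s=B_s+h_s$, whose mean is $h_s$.
\end{proof}

\section{Further consequences}\label{S5}

The proof exhibits the inverse in terms of the densities $f_s$ alone.

\begin{corollary}
Under the hypotheses of Theorem~\ref{Thm}, suppose that \eqref{main} is an equality. Then, for $s\leq t$ and with $s_k:=ks/n$,
$$B_s=Y_s-\lim_{n\to\infty}\sum_{k=0}^{n-1}\big(Y_{s_{k+1}}-Y_{s_k}\big)\log\frac{f_{s_{k+1}}(\bY)}{f_{s_k}(\bY)}\quad\text{in probability.}$$
\end{corollary}

\begin{proof}
Combine \eqref{all}, \eqref{bracket} and (B).
\end{proof}

The square integrability of $f_\bY$ served only to define the spectral measure and to prove Lemma~\ref{Lem}. It played no part in the equivalence between \eqref{MA} and the existence of an inverse. Replacing $x^2$ by $x\log x$, we therefore also recover the entropic criterion of \cite{Ust08,Ust09} without martingale representation. We keep the hypothesis \eqref{Gir}, which Theorem~2 of \cite{Ust15} does not require.

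\begin{corollary}
Let $t\in[0,1]$ and $\bu\in L^2_a(\mu_W,H^1)$ satisfy \eqref{Gir}. Then
$$E_{\mu_W}[f_t\log f_t]\leq\frac12E_\PP\left[\int_0^t\du_s^2\,ds\right],$$
with equality if and only if there is a realizable inverse on $[0,t]$.
\end{corollary}

\begin{proof}
The left-hand side is $E_\QQ[f_t(\bY)\log f_t(\bY)]$. By \eqref{R}, the right-hand side is $E_\PP[\log R_t]=E_\QQ[R_t\log R_t]$, and it is finite. In view of \eqref{c}, the conditional \textsc{Jensen} inequality for the strictly convex function $x\log x$ gives the inequality, with equality if and only if \eqref{MA} holds. The proof of Theorem~\ref{Thm} shows that \eqref{MA} is equivalent to the existence of a realizable inverse.
\end{proof}

\end{document}
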